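\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\mainmatter
\title{Worst-Case Horizon Thresholds for Multi-Objective Learning MPC
on Unconstrained Linear-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Horizon Thresholds for Multi-Objective Learning MPC}
\institute{}
\maketitle

\begin{abstract}
Multi-objective learning model predictive control repeats a task while allowing none of its objectives to increase. We ask how long its prediction horizon $N$ must be to guarantee convergence to a Pareto optimal trajectory, for all positive definite quadratic stage costs and all finite-cost initial trajectories, on a controllable linear system without active constraints. Let the system have $n$ states, $m$ independent inputs and controllability index $\nu$. One objective requires $N\ge\nu+1$. We prove that, on every such system, two objectives require exactly $N\ge n+\nu+1$. For any number of objectives $N\ge2n+\nu$ is sufficient, and for $2m$ or more objectives $N\ge2n+1$ is necessary. The last bound is exact when $m=1$ or $m=n$. Below the necessary horizons, the controller can repeat forever a trajectory that could be improved in every objective.
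\end{abstract}

\section{Introduction}

Learning Model Predictive Control (LMPC) \cite{rb} builds the terminal set and terminal cost of a predictive controller from earlier executions of the same task. Its appeal is that repetition can make up for a short prediction horizon $N$. Rosolia et al.\ \cite{licq} made this precise for a single quadratic objective: a fixed point of the learning process is optimal if a constraint qualification holds on segments of length $N-1$. When no constraint is active, their condition reads $N\ge\nu+1$, where $\nu$ is the controllability index. They also give an example in which input saturation raises the required horizon.

Nair, Vallon and Borrelli \cite{nvb} introduced Multi-Objective LMPC (MO-LMPC). It minimizes a weighted sum of $M$ objectives, subject to one extra constraint per objective which keeps that objective from increasing between iterations. Their Theorem~3 asserts that a fixed point is Pareto optimal, with no condition on the horizon. If the extra constraints were deleted, one would be left with ordinary LMPC for the weighted sum. This raises a design question: \emph{how many additional prediction steps does it cost to protect each objective separately?}

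The difficulty is that every prediction window can be optimal for its own weighting of the objectives, while no weighting fits the whole trajectory. This mechanism is known in other settings. In exchange economies, efficiency within small groups implies Pareto efficiency only under conditions that force common prices \cite{gs}. In multi-objective optimization, monotone descent over a partition of the variables can stall, and recent methods add a step in all variables to escape \cite{bcd1,bcd2}. MO-LMPC has no such step, but its windows overlap. Inverse optimal control gives a rank test for when a segment, such as an overlap, determines the weights \cite{jin}. That test depends on the trajectory and can fail at every segment length. None of these works gives a horizon that depends on the plant alone.

We consider controllable linear systems with $n$ states and $m$ independent inputs, positive definite quadratic costs, and no active constraints. Guarantees are required to hold for all such costs and all initializations. In this paper, we:
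\begin{enumerate}
\item prove that with two objectives, on every such plant, convergence to a Pareto optimum is guaranteed if and only if $N\ge n+\nu+1$;
\item prove that $N\ge2n+\nu$ suffices however many objectives there are, and that $N\ge2n+1$ is necessary once $M\ge2m$;
\item show that $2n+1$ is the exact threshold for $M\ge2m$ on single-input and on fully actuated plants; and
\item give a scalar example, checkable by hand, in which \cite[Thm.~3]{nvb} fails although the condition of \cite{licq} holds.
\end{enumerate}
Thus the second objective costs exactly $n$ steps, and all further objectives together cost at most $n-1$ more. Convergence is proved, not assumed. For $M\ge3$, outside the cases in item~3, our upper and lower bounds need not coincide.

\textit{\textbf{Running Example:} A two-axis positioning stage repeats the same move. It is modeled as a point mass in the plane, as in \cite[Sec.~4]{nvb}, so $n=4$, $m=2$ and $\nu=2$. One cost mainly measures positioning error and another mainly measures motor heating. Neither may increase from one move to the next. The horizon has to be fixed before the costs are tuned.}

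\textit{Notation:} $[a,b]$ is a set of consecutive integers, $|\cdot|$ is the Euclidean norm, and vector inequalities hold componentwise. The shift is $(\sigma y)_s=y_{s+1}$. The set of weights is $\W=\{w\in\R^M: w\ge0,\ \sum_iw_i=1\}$.

\section{Problem Formulation}

The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\quad u_t\in\R^m .
\end{equation}
With $z_t=(x_t,u_t)$, $E=[I~~0]$ and $D=[A~~B]$, it reads $Ez_{t+1}=Dz_t$. A trajectory is a solution $\bz=(z_t)_{t\ge0}$, and $\bz_{\ge s}$ is its tail from time $s$. The vectors of stage costs and of objectives are
\[
h(z)=(z^\top H_1z,\dots,z^\top H_Mz),\qquad V(\bz)=\sum_{t\ge0}h(z_t).
\]
For $w\in\W$ we write $H_w=\sum_iw_iH_i$. The following holds throughout.

\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable, $B$ has full column rank, and the symmetric matrices $H_1,\dots,H_M$ are positive definite. Cross terms between state and input are allowed.
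\end{assumption}
The controllability index $\nu$ is the least integer such that $[B~AB~\cdots~A^{\nu-1}B]$ has rank $n$. A trajectory has finite cost exactly when it lies in $\ell^2$.

\subsection{Multi-Objective LMPC}

We recall the controller of \cite{nvb}. Fix $\alpha\in\W$ with positive entries and a finite-cost trajectory $\bz^0$ from a state $x_S$. Every iteration $\bz^j$ starts at $x_S$. At iteration $j\ge1$ the stored data form the set
\[
\mathcal D^j=\operatorname{conv}\Big(\{(x^l_s,V(\bz^l_{\ge s})): l<j,\ s\ge0\}\cup\{(0,0)\}\Big)\subset\R^n\times\R^M .
\]
We include the goal $(0,0)$ so that this set is compact, in line with the closed hull used in \cite{licq}.

A \emph{plan} at time $t$ consists of $z_{t|t},\dots,z_{t+N-1|t}$ obeying \eqref{eq:sys} from the state $x^j_t$, and a vector $q$ with $(Dz_{t+N-1|t},q)\in\mathcal D^j$. Its cost vector is $J=q+\sum_kh(z_{k|t})$. The controller solves
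\begin{equation}\label{eq:mpc}
\min_{\text{plans}}\ \alpha^\top J\qquad\text{s.t.}\qquad J\le b_t
\end{equation}
and executes the first step of any minimizer. If $J_t$ is the cost vector of that minimizer, the budgets are
\[
b_0=V(\bz^{j-1}),\qquad b_{t+1}=J_t-h(z^j_t).
\]

Problem \eqref{eq:mpc} is convex and has a compact feasible set. As in \cite[Thms.~1 and 2]{nvb}, it is always feasible. At $t=0$ one can follow $\bz^{j-1}$. Later one can use the \emph{shifted plan}, which drops the first step of the previous minimizer and advances each stored point in its terminal convex combination by one step. This plan meets the budget by Jensen's inequality. Since $J_t\ge h(z^j_t)+J_{t+1}$,
\begin{equation}\label{eq:mono}
V(\bz^j_{\ge t})\le J_t,\qquad V(\bz^j)\le V(\bz^{j-1}).
\end{equation}

\begin{remark}\label{rem:con}
The formulation in \cite{nvb} also has polytopic state and input constraints. Every feasible plan in \eqref{eq:mpc} satisfies $h(z_{k|t})\le V(\bz^0)$. Hence those constraints are redundant, and our results apply, whenever they contain $\{z:h(z)\le V(\bz^0)\}$. By homogeneity, all counterexamples below can be scaled to fit any constraints with the origin in their interior.
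\end{remark}

\subsection{Pareto Optimality and Extremals}\label{sec:ext}

A finite-cost trajectory $\bz$ is Pareto optimal if no trajectory $\bz'$ from the same state has $V(\bz')\le V(\bz)$ and $V(\bz')\ne V(\bz)$. For $H\succ0$, call $\bz$ \emph{$H$-optimal} if it minimizes $\sum_tz_t^\top Hz_t$ among trajectories from the same state. We use three standard facts. An $H$-optimal trajectory is unique and is generated by a constant linear feedback $u_t=Fx_t$. By uniqueness, an $H_w$-optimal trajectory is Pareto optimal for every $w\in\W$. Conversely, a finite-cost trajectory that cannot be strictly improved in all objectives at once is $H_w$-optimal for some $w\in\W$, by separation of convex sets \cite[Sec.~4.7]{bv}.

\begin{definition}
Given $(A,B)$, a horizon $N$ is \emph{sufficient for $M$ objectives} if the iterates $\bz^j$ converge in $\ell^2$ to a Pareto optimal trajectory for all $H_1,\dots,H_M\succ0$, all $\alpha$, $x_S$ and $\bz^0$, and all choices of minimizers in \eqref{eq:mpc}.
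\end{definition}

A \emph{segment} of length $\ell$ is a solution $z_t,\dots,z_{t+\ell-1}$ of \eqref{eq:sys}. Its endpoints are $x_t$ and $x_{t+\ell}=Dz_{t+\ell-1}$. A \emph{variation} is a segment with both endpoints zero. A segment is \emph{$H$-extremal} if it minimizes $\sum_sz_s^\top Hz_s$ given its length and endpoints. Equivalently, $(Hz_s)_s$ is orthogonal to all variations. Equivalently again, there are costates $p_t,\dots,p_{t+\ell}\in\R^n$ with
\begin{equation}\label{eq:kkt}
Hz_s=E^\top p_s-D^\top p_{s+1},\qquad s\in[t,t+\ell-1].
\end{equation}
In that case, every segment $z'$ of the same length from $x_t$ satisfies
\begin{equation}\label{eq:id}
\sum_s\big(z_s'^\top Hz'_s-z_s^\top Hz_s\big)=\sum_s(z'_s-z_s)^\top H(z'_s-z_s)-2p_{t+\ell}^\top(x'_{t+\ell}-x_{t+\ell}).
\end{equation}
An infinite trajectory is called $H$-extremal if all its segments are.

\begin{definition}
\emph{Window $t$} of a trajectory is the segment $z_t,\dots,z_{t+N-1}$. A finite-cost trajectory is \emph{$N$-locally efficient} if for every $t\ge0$ there is $w^t\in\W$ such that window $t$ is $H_{w^t}$-extremal.
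\end{definition}
An $N$-locally efficient trajectory is also $N'$-locally efficient for $N'<N$.

\section{Horizon Thresholds}

We first reduce convergence to the question of whether local efficiency implies Pareto optimality. We then show that it does for long enough windows, and construct counterexamples for shorter ones.

\subsection{Properties of Iterates and Extremals}

\begin{lemma}[Convergence]\label{lem:conv}
Let $N\ge\nu$, and suppose that every $N$-locally efficient trajectory is Pareto optimal. Then $\bz^j$ converges in $\ell^2$ to a Pareto optimal trajectory.
\end{lemma}
\begin{proof}
By \eqref{eq:mono}, $V(\bz^j)$ decreases to a limit $V^\infty$, so $\epsilon_j=\alpha^\top(V(\bz^{j-1})-V(\bz^j))$ tends to zero. The iterates are bounded in $\ell^2$. Hence every subsequence has a further subsequence converging pointwise to a finite-cost trajectory $\bz$. Fix one.

\emph{The limit is locally efficient.} The segment of an optimal plan is $H_w$-extremal for some $w\in\W$. Otherwise Gordan's alternative gives a variation that is a descent direction for all $M$ costs, and adding a small multiple of it gives a better feasible plan.

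Within iteration $j$, the vectors $b_t-J_t$ are nonnegative, and by \eqref{eq:mono}
\[
\sum_{t=0}^T(b_t-J_t)=b_0-\sum_{t<T}h(z^j_t)-J_T\le V(\bz^{j-1})-V(\bz^j).
\]
So the shifted plan is within $\epsilon_j$ of optimal in \eqref{eq:mpc}. Let $\mu$ be the least eigenvalue of $H_\alpha$. Strong convexity gives $|z_{k|t}-z_{k|t-1}|^2\le\epsilon_j/\mu$ for $k\in[t,t+N-2]$. Since $z^j_k=z_{k|k}$, we obtain $|z_{k|t}-z^j_k|\le N\sqrt{\epsilon_j/\mu}$ for $k\in[t,t+N-1]$. For each fixed $t$, the planned segments therefore converge to window $t$ of $\bz$. As $\W$ is compact and orthogonality to variations passes to the limit, $\bz$ is $N$-locally efficient.

\emph{No cost escapes to infinity.} Choose $K$ with $H_i\preceq KH_l$ for all $i,l$. Then any two components of the cost vector of a plan are within a factor $K$. Since $N\ge\nu$, there is a plan with terminal pair $(0,0)$ whose costs are all at most $C|x^j_t|^2$, with $C$ independent of $j$ and $t$. If all components of $J_t$ were larger, this plan would be feasible and strictly better. Thus all components of $V(\bz^j_{\ge t})\le J_t$ are at most $KC|x^j_t|^2$. Because $x^j_t\to x_t$ along the subsequence and $x_t\to0$, the subsequence converges in $\ell^2$, and $V(\bz)=V^\infty$.

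By hypothesis $\bz$ is Pareto optimal, so it is the unique minimizer of some $w^\top V$. All limit points have the cost vector $V^\infty$, and hence they coincide.\done
\end{proof}

Define the \emph{residual} $r^H_s$ as the orthogonal projection of $(Hz_s,\dots,Hz_{s+\nu})$ onto the variations of length $\nu+1$. It is linear in $H$ and in $(z_s,\dots,z_{s+\nu})$. The \emph{sites} of a segment are the times at which it defines a residual. Window $t$ has the $N-\nu$ sites $[t,t+N-\nu-1]$.

Call a real Laurent polynomial $\chi(\lambda)=\sum_{|k|\le n}\chi_k\lambda^k$ \emph{admissible} if $\chi_k=\chi_{-k}$ and $\chi>0$ on the unit circle. We allow $\chi_n=0$. Part (a) below is the matching of multipliers used in \cite{licq}. Part (c) is a form of the classical reciprocal symmetry of the linear-quadratic spectrum \cite{pls}.

\begin{lemma}[Extremals]\label{lem:ext}
Let $H\succ0$.
\begin{enumerate}
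\item[(a)] An $H$-extremal of length at least $\nu$ has unique costates. A segment of length at least $\nu+1$ is $H$-extremal if and only if $r^H$ vanishes at all its sites.
\item[(b)] A finite-cost trajectory with $r^H\equiv0$ is $H$-optimal.
\item[(c)] There is an admissible $\chi$ with the following property. If $g_s$ is a fixed linear function of $(z_s,\dots,z_{s+k})$, then $(\chi(\sigma)g)_s=0$ whenever $z_{s-n},\dots,z_{s+n+k}$ is $H$-extremal.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $z=0$ in \eqref{eq:kkt}, then $p_s=A^\top p_{s+1}$ and $B^\top(A^\top)^kp_{t+\ell}=0$ for $k<\ell$. For $\ell\ge\nu$ this forces $p=0$, which proves uniqueness. Next, $r^H_s=0$ says that $z_s,\dots,z_{s+\nu}$ is $H$-extremal. Two consecutive segments of this kind share $\nu$ steps, so their costates agree there. They therefore join into a solution of \eqref{eq:kkt} on the whole segment. The converse is immediate.

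(b) By (a), $p_s$ is a fixed linear function of $(z_s,\dots,z_{s+\nu-1})$, so $p_s\to0$. Let $\ell\to\infty$ in \eqref{eq:id} for any finite-cost competitor.

(c) Substituting \eqref{eq:kkt} into $Ez_s=Dz_{s-1}$ gives $(\Phi(\sigma)p)_s=0$ for $s\in[t+1,t+\ell-1]$, where
\begin{equation}\label{eq:phi}
\Phi(\lambda)=(E-\lambda^{-1}D)H^{-1}(E-\lambda D)^\top=\Phi_1^\top\lambda^{-1}+\Phi_0+\Phi_1\lambda .
\end{equation}
We have $\Phi(1/\lambda)=\Phi(\lambda)^\top$. By controllability $[A-\lambda I~~B]$ has full row rank, so $\Phi$ is Hermitian positive definite on the unit circle. Hence $\chi=\det\Phi$ is admissible. The adjugate of $\Phi$ has exponents in $[1-n,n-1]$, and applying it gives $(\chi(\sigma)p)_s=0$ for $s\in[t+n,t+\ell-n]$. By \eqref{eq:kkt}, $(\chi(\sigma)z)_s=0$ for $s\in[t+n,t+\ell-1-n]$. The claim follows by linearity.\done
\end{proof}

\subsection{Sufficient Horizons}

\begin{theorem}[Two Objectives]\label{thm:two}
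Let Assumption~\ref{ass} hold, $M=2$ and $N\ge n+\nu+1$. Then every $N$-locally efficient trajectory is Pareto optimal.
\end{theorem}
\begin{proof}
Write $r^i=r^{H_i}$. For any $n+1$ consecutive sites there is $w\in\W$ with $w_1r^1_s+w_2r^2_s=0$ at all of them. Call $s$ \emph{informative} if $(r^1_s,r^2_s)\ne0$. Two distinct elements of $\W$ are linearly independent, so an informative site determines $w$. Two informative sites at distance at most $n$ determine the same $w$.

Split the informative sites into maximal clusters in which successive members are at distance at most $n$. Each cluster has one weight. If there is at most one cluster, then $r^{H_w}\equiv0$ for some $w$, and Lemma~\ref{lem:ext}(b) finishes the proof.

Suppose there is a second cluster. Let $a$ be its first site, $b\le\infty$ its supremum and $w$ its weight. The $n$ sites before $a$ are not informative, and neither are the $n$ sites after $b$ if $b$ is finite. Hence $r^{H_w}=0$ on $[a-n,b+n]$. Let $\chi$ be the polynomial of Lemma~\ref{lem:ext}(c) for $H_w$. Then $\chi(\sigma)r^i=0$ on $[a,b]$ for $i=1,2$.

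Let $f\in\ell^2(\mathbb Z)$ equal $r^i$ on $[a,b]$ and zero elsewhere. It agrees with $r^i$ on $[a-n,b+n]$. By Parseval's identity, its Fourier transform $\hat f$ satisfies
\[
0=\sum_sf_s^\top(\chi(\sigma)f)_s=\frac1{2\pi}\int_0^{2\pi}\chi(e^{\mathrm i\omega})\,|\hat f(\omega)|^2\,d\omega .
\]
So $f=0$ for both $i$, which contradicts that $a$ is informative.\done
\end{proof}

With more objectives, a nonzero residual no longer determines the weight. We use instead a conserved quantity that does not depend on the weight.

\begin{theorem}[Any Number of Objectives]\label{thm:many}
Let Assumption~\ref{ass} hold and $N\ge2n+\nu$. Then, for every $M$, every $N$-locally efficient trajectory is Pareto optimal.
\end{theorem}
\begin{proof}
We may take $N=2n+\nu$. Write $H^t=H_{w^t}$.

\emph{Step 1: a conserved determinant.} Put
\[
\zeta_s=(x_s,x_{s+\nu})\in\R^{2n},\qquad \Omega_t=\det[\zeta_t~\cdots~\zeta_{t+2n-1}].
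\]
The vector $\zeta_s$ is a linear function of $(z_s,\dots,z_{s+\nu-1})$. Lemma~\ref{lem:ext}(c), applied to window $t$, gives $\sum_{|k|\le n}\chi_k\zeta_{t+n+k}=0$. If $\chi_n=\chi_{-n}\ne0$, then $\zeta_{t+2n}$ equals $-\zeta_t$ plus a combination of the vectors between them, so $\Omega_{t+1}=\Omega_t$. If $\chi_n=0$, those intermediate vectors are dependent and both determinants vanish. Thus $\Omega_t$ is constant. Since $\zeta_s\to0$, we get $\Omega_t=0$ for all $t$.

\emph{Step 2: continuing a window.} Fix $t$ and take $\Phi$, $\chi$ and the costates for $H^t$. With $\eta_s=(p_s,p_{s+1})$, the equation $\Phi(\sigma)p=0$ reads
\[
K_1\eta_{s+1}=K_0\eta_s,\qquad
K_1=\begin{bmatrix}I&0\\0&\Phi_1\end{bmatrix},\quad
K_0=\begin{bmatrix}0&I\\-\Phi_1^\top&-\Phi_0\end{bmatrix}.
\]
Conversely, every solution gives an $H^t$-extremal through \eqref{eq:kkt}, with $z_s$ a linear function of $\eta_s$. The polynomial $\det(\lambda K_1-K_0)=\lambda^n\chi(\lambda)$ has degree $2n-d$ for some $d\in[0,n]$. The Weierstrass form of a regular pencil \cite[Ch.~XII]{gant} provides linear coordinates $(f,f')\in\R^{2n-d}\times\R^d$ for $\eta$ in which the equation becomes
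\[
f_{s+1}=Sf_s,\qquad f'_s=Uf'_{s+1},\qquad U\text{ nilpotent}.
\]
Along an infinite $H^t$-extremal we have $f'\equiv0$. Such an extremal is therefore determined by its first $\eta$, and so, by Lemma~\ref{lem:ext}(a), by its first $\nu$ steps.

On window $t$ we have $f'_s=0$ for $s\le t+N-1-d$. Let $\hat\bz^t$ be the infinite $H^t$-extremal with coordinates $(S^{s-t}f_t,0)$ for $s\ge t$. It agrees with $\bz$ on $[t,t+N-1-d]$, which contains $[t,t+\nu]$.

\emph{Step 3: the continuation has order less than $2n$.} Let $\varrho$ be the dimension of the span of all $S^kf_t$. Clearly $\varrho\le2n-d$. Suppose $d=0$. By Step~1 there is a nontrivial relation $\sum_{k=0}^{2n-1}a_k\zeta_{t+k}=0$. The segment $\sum_ka_k(z_{t+k},\dots,z_{t+k+\nu-1})$ is $H^t$-extremal with zero endpoints, so it is zero. Its costates then vanish, that is, $\sum_ka_k\eta_{t+k}=0$. Thus in all cases
\[
\varrho\le2n-\max(d,1).
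\]
Every residual sequence of $\hat\bz^t$ obeys a monic linear recurrence of order $\varrho$. It vanishes identically if it vanishes on $[t,t+\varrho-1]$.

\emph{Step 4: successive continuations agree.} Let $t\ge1$. On $[t,t+\varrho-1]$ the residuals of $\hat\bz^t$ equal those of $\bz$, because $\varrho\le2n-d$. These times are also sites of window $t-1$, because $\varrho\le2n-1$. By Step~3, $\hat\bz^t$ is $H^{t-1}$-extremal. So is $\hat\bz^{t-1}$, and both agree with $\bz$ on $[t,t+\nu-1]$. By Step~2 they coincide from time $t$ on. Induction gives $z_t=\hat z^t_t=\hat z^0_t$ for all $t$. Hence $\bz$ is $H^0$-extremal, and Lemma~\ref{lem:ext}(b) applies.\done
\end{proof}

For a single input we have $\nu=n$, and Theorem~\ref{thm:many} asks for $N\ge3n$. The next lemma lowers this to $2n+1$. It compares successive rational approximants by cross-multiplication, as in Pad\'e theory \cite{pade}, and uses a winding number to show that the approximant changes at most $n$ times.

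\begin{lemma}[Local Recurrences]\label{lem:scalar}
Let $(y_s)_{s\ge0}$ be a real sequence. Suppose that for every $t\ge n$ there is an admissible $\chi^t$ with $\chi^t(\sigma)y=0$ on $[t,t+n]$. Then one of the $\chi^t$ satisfies $(\chi^t(\sigma)y)_s=0$ for all sufficiently large $s$.
\end{lemma}
\begin{proof}
We work with formal Laurent series having finitely many negative powers. Let $Y=\sum_sy_s\lambda^s$. By symmetry of $\chi^t$, the hypothesis says that
\[
\chi^tY=\pi_t+\rho_t,
\]
where $\pi_t$ is a Laurent polynomial with exponents at most $t-1$, and $\rho_t$ has exponents at least $t+n+1$. Put $G_t=\pi_t/\chi^t$ and
\[
\beta_t=\chi^t\chi^{t+1}(G_{t+1}-G_t)=\chi^t\pi_{t+1}-\chi^{t+1}\pi_t=\chi^{t+1}\rho_t-\chi^t\rho_{t+1}.
\]
The last two expressions show that $\beta_t$ has exponents in $[t+1,t+n]$. Call $t$ a \emph{switch} if $\beta_t\ne0$.

For a real rational function $f$, let $f^*(\lambda)=f(1/\lambda)$. If $f\ne0$, then after cancellation $f/f^*$ maps the unit circle to itself; let $\kappa(f)$ be its winding number. It is additive over products and is zero for admissible polynomials. For a polynomial, each zero inside the circle contributes $2$, each zero on it contributes $1$, and the other zeros contribute $0$. At a switch we therefore have
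\begin{equation}\label{eq:range}
2\le\kappa(\beta_t)-2t\le2n .
\end{equation}

Let $t<t'$ be consecutive switches, so that $G_{t+1}=G_{t'}$. Put $\Delta=G_{t+1}-G_t$ and $\Gamma=G_{t'+1}-G_{t+1}$. Let $v$ be the determinant of the $3\times3$ matrix with rows $(\chi^a,\pi_a,\pi_a^*)$ for $a=t,\,t+1,\,t'+1$. It is a Laurent polynomial with $v^*=-v$, and
\[
v=\chi^t\chi^{t+1}\chi^{t'+1}\,\Delta\,\Gamma^*\,(1-\psi),\qquad
\psi=\frac{\Gamma/\Gamma^*}{\Delta/\Delta^*}.
\]
Subtracting $Y$ times the first column from the second replaces $\pi_a$ by $-\rho_a$. Each term $\chi^a\rho_b\pi_c^*$ of the expanded determinant has exponents at least
\[
-n+(b+n+1)-(c-1)=b-c+2\ \ge\ -(t'-t-1).
\]
Since $v^*=-v$, all exponents of $v$ have absolute value at most $t'-t-1$.

The function $\psi$ has winding number $\kappa(\beta_{t'})-\kappa(\beta_t)$. It takes the value $1$ at no fewer than $|\kappa(\beta_{t'})-\kappa(\beta_t)|$ points of the circle, and each of them is a zero of $v$. If $v\ne0$, there are at most $2(t'-t-1)$ such zeros. If $v=0$, then $\psi=1$ and the winding number is zero. In both cases
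\[
\kappa(\beta_{t'})-2t'\le\kappa(\beta_t)-2t-2 .
\]
By \eqref{eq:range} there are at most $n$ switches. So $G_t=G_T$ for some $T$ and all $t\ge T$. The series $Y-G_T=\rho_t/\chi^t$ has exponents at least $t+n+1$ for every such $t$, and hence is zero. Thus $\chi^TY=\pi_T$ is a Laurent polynomial.\done
\end{proof}

\begin{theorem}[Single Input]\label{thm:single}
Let Assumption~\ref{ass} hold, $m=1$ and $N\ge2n+1$. Then, for every $M$, every $N$-locally efficient trajectory is Pareto optimal.
\end{theorem}
\begin{proof}
Take $N=2n+1$, so that window $t$ has the sites $[t,t+n]$. Choose $c$ with $c^\top A^kB=0$ for $k\le n-2$ and $c^\top A^{n-1}B=1$, and put $y_s=c^\top x_s$. By the controller canonical form, $(y_s,\dots,y_{s+n})$ is an invertible linear function of $z_s$. Lemma~\ref{lem:ext}(c), applied to this vector on window $t-n$, gives the hypothesis of Lemma~\ref{lem:scalar}.

So $y$ eventually satisfies one admissible recurrence. The nonzero roots of that recurrence come in reciprocal pairs, and none is on the unit circle. As $y_s\to0$, only the roots inside the circle occur in $y$, and there are at most $n$ of them, counted with multiplicity. Hence, from some time $T$ on, $\bz$ and all its residuals obey a monic recurrence of order at most $n$. The residual for $w^T$ vanishes on $[T,T+n]$, and thus for all $s\ge T$. By Lemma~\ref{lem:ext}(b), $\bz_{\ge T}$ is $H_{w^T}$-optimal.

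Now suppose that $\bz_{\ge t+1}$ is $H_{w^{t+1}}$-optimal, and so is generated by a linear feedback. By the Cayley--Hamilton theorem, each of its residual sequences obeys a monic recurrence of order $n$. The residual for $w^t$ vanishes on $[t,t+n]$, and therefore for all $s\ge t$. So $\bz_{\ge t}$ is $H_{w^t}$-optimal. Backward induction reaches $t=0$.\done
\end{proof}

\subsection{Necessary Horizons}

Local efficiency alone does not stop the controller, which may also move its terminal state. The following condition rules this out. We set $x_\infty=0$ and $V(\bz_{\ge\infty})=0$.

\begin{lemma}[Stalling Certificate]\label{lem:cert}
Let $\bz$ have finite cost. Suppose that for every $t$, window $t$ is $H_w$-extremal for some $w\in\W$, with costates satisfying
\begin{equation}\label{eq:cert}
W_s-W_\tau-2p_\tau^\top(x_s-x_\tau)>0\qquad\forall s\in\{0,1,\dots,\infty\}\setminus\{\tau\},
\end{equation}
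where $\tau=t+N$ and $W_s=w^\top V(\bz_{\ge s})$. If $\bz^0=\bz$, then $\bz^j=\bz$ for all $j$ and all $\alpha$.
\end{lemma}
\begin{proof}
Assume inductively that only $\bz$ has been stored, that the state is $x_t$, and that $b_t=V(\bz_{\ge t})$. Take a feasible plan with segment $z'$ and terminal pair $\sum_s\lambda_s(x_s,V(\bz_{\ge s}))$, a convex combination. By \eqref{eq:id},
\begin{align*}
0\ge w^\top(J-b_t)={}&\sum_k(z'_k-z_k)^\top H_w(z'_k-z_k)\\
&+\sum_s\lambda_s\big(W_s-W_\tau-2p_\tau^\top(x_s-x_\tau)\big).
\end{align*}
Hence $z'$ is window $t$ and $\lambda_\tau=1$. The next state is $x_{t+1}$ and the next budget is $V(\bz_{\ge t+1})$.\done
\end{proof}

\begin{theorem}[Stalling]\label{thm:stall}
Let $(A,B)$ be any plant as in Assumption~\ref{ass}. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $M\ge1$ and $N\le\nu$;
\item[(b)] $M\ge2$ and $N\le n+\nu$;
\item[(c)] $M\ge2m$ and $N\le2n$;
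\item[(d)] $M\ge2k$ and $N\le2n+1-\lceil n/k\rceil$ for some integer $k\ge1$.
\end{enumerate}
Then there are $H_1,\dots,H_M\succ0$ and a finite-cost $\bz^0$ such that $\bz^j=\bz^0$ for all $j$ and all $\alpha$, although another trajectory from the same state is strictly better in every objective.
\end{theorem}
\begin{proof}
\emph{Step 1: a ring.} The statement is invariant under invertible linear changes of the state and input coordinates, and under linear state feedback. By Brunovsk\'y's theorem \cite{brun}, these bring the plant to $m$ shift registers, each driven at its first position by one input. Their lengths sum to $n$, and the longest has length $\nu$. Lay the registers end to end around the ring $\mathbb Z/n\mathbb Z$. Let $\mathcal I$ be the set of their first positions, and let $\nu_i$ be the length of the register that starts at $i\in\mathcal I$. After rescaling the states and applying one more feedback, the plant is
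\[
x^+=\tfrac12\Pi x+\sum_{l\in\mathcal I}u^{(l)}e_l,\qquad \Pi e_l=e_{l+1},
\]
where $e_l$ are the unit vectors. Positions, and membership in $\mathcal I$, are read modulo~$n$.

\emph{Step 2: the trajectory.} For $0<\varepsilon\le1/2$, let $x_s=c_se_s$, where $c_0=1$ and
\[
c_s=\tfrac12c_{s-1}+\varepsilon4^{-s}\mathbf 1_{\{s\in\mathcal I\}}.
\]
This is a trajectory $\bz$ of the plant, and $2^{-s}\le c_s\le(1+\varepsilon)2^{-s}$. We have $x_{s+n}=(c_{s+n}/c_s)x_s$. The ratio $c_{s+n}/c_s$ exceeds $2^{-n}$ and tends to $2^{-n}$, whereas under a constant linear feedback it would not depend on $s$. So $\bz$ is not $H$-optimal for any $H\succ0$. By Sec.~\ref{sec:ext}, for any positive definite objectives, some trajectory is strictly better in all of them.

\emph{Step 3: the costs.} For $i\in\mathcal I$ and $|\theta|\le1/4$, define
\[
h^{i,\theta}(x,u)=|x|^2-|x^+|^2+\theta(e_i^\top x)^2+\sum_{l\in\mathcal I}R^i_l\,(u^{(l)})^2,\qquad R^i_l=3\cdot8^{\langle l-i-1\rangle},
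\]
where $\langle\cdot\rangle\in[0,n-1]$ is the residue modulo $n$. Since $|x^+|^2\le\frac12|x|^2+2|u|^2$, we have $h^{i,\theta}\ge\frac14|x|^2+|u|^2$. Each $h^{i,\theta}$ is a convex combination of the two costs $h^{i,\pm1/4}$.

\emph{Step 4: certifying a window.} Fix $t$ and $i\in\mathcal I$, and put $\tau=t+N$. A \emph{visit} is a time $s\in[t,\tau-1]$ with $s\equiv i$. It is \emph{inner} if $s>t$ and $s+\nu_i\le\tau$. We claim that if there is at most one inner visit, then window $t$ meets the conditions of Lemma~\ref{lem:cert} for some cost $h^{i,\theta}$, provided that $\varepsilon$ is small. Below, $C$ denotes constants depending only on $n$ and $N$.

Try the costates $p_s=x_s-\gamma_se_s$. The terms $x_s$ account for $|x|^2-|x^+|^2$, and \eqref{eq:kkt} reduces to
\begin{align}
\gamma_s&=R^i_s\,\varepsilon4^{-s}, && s\in[t+1,\tau],\ s\in\mathcal I,\label{eq:g1}\\
\gamma_{s+1}&=2\gamma_s+2\theta c_s\mathbf 1_{\{s\equiv i\}}, && s\in[t,\tau-1].\label{eq:g2}
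\end{align}
Start from $\gamma_s=R^i_s\varepsilon4^{-s}$ for all $s$. This satisfies \eqref{eq:g1}, and it satisfies \eqref{eq:g2} except at visits. If there is an inner visit, choose $\theta$ so that \eqref{eq:g2} holds there. Otherwise take $\theta=0$. At a visit $s=t$, redefine $\gamma_t$ by \eqref{eq:g2}. At a visit $s>t$ that is not inner, none of $s+1,\dots,\tau$ lies in $\mathcal I$, so we may redefine $\gamma_{s+1},\dots,\gamma_\tau$ by \eqref{eq:g2}. Now \eqref{eq:g1} and \eqref{eq:g2} both hold, with $|\theta|\le C\varepsilon2^{-t}$ and $|\gamma_\tau|\le C\varepsilon4^{-\tau}$.

The tail costs of $\bz$ under $h^{i,\theta}$ are $W_s=|x_s|^2+\delta_s$ with $|\delta_s|\le C\varepsilon4^{-s}$. The left side of \eqref{eq:cert} equals
\[
|x_s-x_\tau|^2+2\gamma_\tau e_\tau^\top(x_s-x_\tau)+\delta_s-\delta_\tau .
\]
For $s\ne\tau$ and $a=\min(s,\tau)$, the bounds on $c_s$ give $\frac14 2^{-a}\le|x_s-x_\tau|\le3\cdot2^{-a}$. The expression is thus at least $4^{-a}(\frac1{16}-C\varepsilon)$. A single small $\varepsilon$ makes it positive, and gives $|\theta|\le1/4$, for all $t$ and $i$. This proves the claim.

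\emph{Step 5: choosing the objectives.} Objectives may be repeated, so it is enough to use at most $M$ of them. In case (a), a longest register $i$ has no inner visit in any window, and the single objective $h^{i,0}$ suffices.

Otherwise, mark some registers and take the two objectives $h^{i,\pm1/4}$ for each marked $i$. Let $g$ be the largest number of consecutive ring positions outside the marked registers, and let $N\le2n-g$. If register $i$ has two inner visits in window $t$, then it has inner visits $s$ and $s+n$. All its positions $s,\dots,s+\nu_i-1$ then lie in $[t+1,t+N-n-1]$. Modulo $n$, this interval misses at least $g+1$ consecutive positions, and one of them belongs to a marked register. That register has at most one inner visit. So Step~4 covers every window, and Lemma~\ref{lem:cert} applies.

For (b), mark a longest register, which gives $g=n-\nu$. For (c), mark all registers, which gives $g=0$. For (d), choose at most $k$ positions with cyclic gaps at most $\lceil n/k\rceil$ and mark their registers, which gives $g\le\lceil n/k\rceil-1$.\done
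\end{proof}

\begin{theorem}[Horizon Thresholds]\label{thm:main}
Consider any plant \eqref{eq:sys} in closed loop with the controller \eqref{eq:mpc}, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] $N$ is sufficient for one objective if and only if $N\ge\nu+1$.
\item[(ii)] $N$ is sufficient for two objectives if and only if $N\ge n+\nu+1$.
\item[(iii)] Every $N\ge2n+\nu$ is sufficient for any number of objectives. For $M\ge2$, a sufficient horizon satisfies
\[
N\ge\max\Big\{n+\nu+1,\ \ 2n+2-\Big\lceil\frac{n}{\lfloor M/2\rfloor}\Big\rceil\Big\},
\]
and for $M\ge2m$ it satisfies $N\ge2n+1$.
\item[(iv)] If $m\in\{1,n\}$ and $M\ge2m$, then $N$ is sufficient for $M$ objectives if and only if $N\ge2n+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
All necessity statements follow from Theorem~\ref{thm:stall}. For sufficiency we verify the hypothesis of Lemma~\ref{lem:conv}. In (i), local efficiency gives $r^{H_1}\equiv0$, and Lemma~\ref{lem:ext}(b) applies. In (ii) and (iii), use Theorems~\ref{thm:two} and \ref{thm:many}. In (iv), use Theorem~\ref{thm:single} if $m=1$, and Theorem~\ref{thm:many} with $\nu=1$ if $m=n$.\done
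\end{proof}

\begin{remark}
Part (i) recovers the horizon given by the condition of \cite{licq} and is included as a baseline. Theorems~\ref{thm:many} and \ref{thm:single} can also be read as statements about inverse optimal control, because their proofs never use that the family of costs is finite. If every window of the stated length of an $\ell^2$ trajectory is extremal for \emph{some} positive definite quadratic cost, then the whole trajectory is optimal for the cost of its first window.
\end{remark}

\textit{\textbf{Running Example:} For the positioning stage, $N=3$ is enough to learn the optimum of any fixed weighted sum. Protecting error and heating separately requires $N=7$ in the worst case. With four or more costs, $N\ge9$ is necessary and $N=10$ is sufficient. The simulation in \cite{nvb} uses this plant with $N=5$. One of its costs is not quadratic, so our results do not decide that particular run.}

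\section{Numerical Example}

The costs in Theorem~\ref{thm:stall} have cross terms, and the stalled trajectory is a small perturbation of an optimal one. Stalling also occurs with ordinary diagonal costs and with a visible loss. Consider
\[
x_{t+1}=2x_t+u_t,\qquad h_1=76x^2+5u^2,\qquad h_2=x^2+5u^2,\qquad N=2,
\]
with the initial trajectory
\[
x=(25,\ 10,\ 1,\ 0.1,\ \dots),\qquad u=(-40,\ -19,\ -1.9,\ -0.19,\ \dots).
\]
For $s\ge1$ its tail costs are $V(\bz^0_{\ge s})=(95,\frac{635}{33})\,x_s^2$.

Every window $t\ge1$ is extremal for $h_1$, with costates $p_s=95x_s$. The left side of \eqref{eq:cert} is then $95(x_s-x_\tau)^2>0$. Window $0$ is extremal for $h_2$, with $(p_0,p_1,p_2)=(425,200,95)$. There the left side of \eqref{eq:cert} equals $5970$ for $s=0$ and $195$ for $s=1$. For $3\le s\le\infty$ it equals
\[
(1-x_s)\Big(190-\tfrac{635}{33}(1+x_s)\Big)>0 .
\]
By Lemma~\ref{lem:cert}, MO-LMPC repeats $\bz^0$ forever, for every $\alpha$. The trajectory $x_t=25\cdot3^{-t}$ is better in both objectives:
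\begin{center}
\begin{tabular}{l@{\qquad}r@{\qquad}r}
\hline
Trajectory & $V_1$ & $V_2$\\
\hline
$\bz^0$ & $65000.0$ & $10549.2$\\
$x_t=25\cdot3^{-t}$ & $63203.1$ & $10468.8$\\
\hline
\end{tabular}
\end{center}
Here $n=\nu=1$. By Theorem~\ref{thm:main}, single-objective LMPC with $N=2$ converges to the optimum of any weighted sum, and MO-LMPC with $N=3$ converges to a Pareto optimum.

By Remark~\ref{rem:con}, adding the constraints $|x|\le50$ and $|u|\le50$ changes nothing. Both costs are strongly convex and the iterates are constant, so the hypotheses of \cite[Thm.~3]{nvb} hold while its conclusion fails. The proof given there passes from optimality at the horizon used by the controller to optimality at every horizon. That step needs an additional hypothesis, such as those of Theorem~\ref{thm:main}.

\section{Conclusion}

For controllable linear plants with positive definite quadratic costs and no active constraints, protecting two objectives separately raises the worst-case horizon of LMPC by exactly the state dimension. With $2m$ or more objectives the threshold lies between $2n+1$ and $2n+\nu$, and it equals $2n+1$ for single-input and fully actuated plants. We have not determined whether $2n+1$ suffices for every plant, nor the exact threshold in general for $2<M<2m$. The lower bounds use specially chosen costs and initial trajectories, so they do not say how often stalling occurs or how large the loss can be.

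\end{document}
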